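# A separable cost approximation algorithm with optimal rates for Lipschitz continuous monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection method diverges on monotone variational inequalities as simple as a rotation of the plane. The usual remedies add a second step, a correction term or averaging. We show that it is enough to let the positive step length of each coordinate vary within an arbitrarily narrow band. The result is a cost approximation algorithm with diagonal mappings, unit steps and no merit function, in which each coordinate sets its step length from its own past moves. Suppose that the operator is monotone on $\Re^n$ with a known Lipschitz constant $L$, that a solution exists, and that the central step length is a small enough multiple of $1/L$. Then the iterates converge, and the residual of the last iterate is $O(LR/t)$, where $R$ is the initial distance to the solution set. Under an error bound with modulus $\tau$, the residual falls by a factor $\delta$ within $O((1+L\tau)\log(2/\delta))$ iterations, without restarts or knowledge of $\tau$. The constants depend only on the width of the band, and both orders are optimal among deterministic first-order methods. Convex constraints and nondifferentiable convex terms are allowed.

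**Key Words.** Variational inequalities, cost approximation, nonmonotone algorithms, parallel decomposition, gradient descent–ascent, hysteresis

## 1 Introduction

Let $u:\Re^n\mapsto\Re\cup\{+\infty\}$ be a closed proper convex function, and let $F:\Re^n\mapsto\Re^n$ be monotone and Lipschitz continuous with modulus $L$. We study the *generalized equation*

[GE]
$$0\in F(x^*)+\partial u(x^*).$$

It covers monotone variational inequalities, convex–concave saddle point problems and monotone games. We write $\Omega$ for its solution set and measure accuracy by the *residual*
$$\operatorname{res}(x)=\operatorname{dist}(0,F(x)+\partial u(x)).$$

A *cost approximation* (CA) algorithm [Pat93] replaces $F$ by a simpler monotone mapping, shifted to agree with $F$ at the current iterate. Patriksson [Pat96] combines this idea with the nonmonotone technique of Grippo *et al.* [GLL91] when $F$ is a gradient. He ends with two directions for further work. One is parallel decomposition, where the subproblems must be separable and line searches are serial bottlenecks. The other is the case of non-gradient $F$, where merit functions are costly. Together they raise a basic question: how well can [GE] be solved by separable CA subproblems alone, without any merit function?

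The existing theory is discouraging. The classical results for unit steps assume strong monotonicity or co-coercivity ([Daf83, Coh88, ZhM96]), as does the variable metric theory in [CoV14]. For a modulus of strong monotonicity $\mu$, the standard bound is of order $(L/\mu)^2\log(1/\delta)$. The rate for the recent nonmonotone variable metric method in [Als26] also rests on strong monotonicity. For merely monotone $F$ on a compact set, one can use line searches on a sequence of gap functions [ZhM93].

Faster methods change the form of the iteration. They add an extragradient step or a correction term ([Kor76, Pop80, MaT20]), and their last iterates have worst-case residuals of order at least $1/\sqrt t$. This limitation extends to a broad class of linear methods with constant coefficients [GPD20]. The order $1/t$ has been reached by anchoring or momentum with time-dependent coefficients ([YoR21, CaZ23, BCN25]), and optimal linear rates under error bounds by restarts [AHLL23].

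The closest work on step lengths alone is that of Shugart and Altschuler [ShA25]. They make gradient descent–ascent converge on unconstrained saddle point problems by using periodically *negative* step lengths, and show that nonnegative schedules fixed in advance fail. Positive step lengths chosen by feedback occur in the "win or learn fast" rule of Bowling and Veloso [BoV02]. The variant in [BaP03] takes a longer step while the gradient is growing in magnitude. The convergence theory of these rules concerns games with two players and two actions each.

We prove that feedback of this kind solves the general problem at the optimal rates. For $u\equiv0$ our algorithm reads
$$x_{t+1,i}=x_{t,i}-\frac{\gamma}{1-\sigma_{t,i}}\,F_i(x_t),\qquad |\sigma_{t,i}|\le\varepsilon ,$$
where $\sigma_{t,i}$ is computed from the past moves of coordinate $i$ by a rule that does not change with $t$. For general $u$ it is the corresponding proximal step. Fix any sufficiently small $\varepsilon>0$, let $\gamma$ be a small constant times $\varepsilon^2/L$, and suppose that $\Omega\neq\emptyset$. Theorem 4.1 then gives:

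- convergence of $\{x_t\}$ to a solution;
- $\operatorname{res}(x_t)=O(LR/t)$, where $R=\operatorname{dist}(x_0,\Omega)$;
- linear convergence with halving time $O(1+L\tau)$, whenever $\operatorname{dist}(x_t,\Omega)\le\tau\operatorname{res}(x_t)$ for all $t\ge1$.

The last condition holds with $\tau=1/\mu$ if $F$ is strongly monotone. In high dimension, no deterministic method based on evaluations of $F$ improves on the order $LR/t$ [YoR21] or on the order $(L/\mu)\log(1/\delta)$ [ZHZ22], even for $u\equiv0$. Thus separability, positive step lengths and the absence of a merit function together cost only a constant factor.

Section 2 recalls the CA algorithm and shows why simpler choices fail. The new algorithm is given in Section 3 and analyzed in Section 4. Section 5 treats Cartesian product sets and games, and Section 6 lists open questions.

## 2 The cost approximation algorithm

Given $x_t$ and a strongly monotone, Lipschitz continuous mapping $\Phi^t$, the CA subproblem is to find $y_t$ with

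[GE$_{\Phi^t}$]
$$0\in\Phi^t(y_t)-\Phi^t(x_t)+F(x_t)+\partial u(y_t).$$

One then sets $d_t=y_t-x_t$ and $x_{t+1}=x_t+l_td_t$ for some $l_t>0$. If $\Phi^t$ is a positive diagonal matrix, the subproblem is a scaled proximal step, and it decomposes whenever $u$ does.

**Assumption 2.1.**

(1) $F$ is monotone and Lipschitz continuous on $\Re^n$, with modulus $L>0$.

(2) $u$ is closed, proper and convex.

(3) $\Omega$ is nonempty.

A single example shows what a successful algorithm must look like. Parts (a) and (b) below are known in substance; see [ChP19, ShA25].

**Proposition 2.1** (Obstructions). *Let $n=2$, $u\equiv0$ and $F(x)=\omega Jx$, where $0<\omega\le L$ and $J$ is the rotation by a right angle. Then $\Omega=\{0\}$ and $\operatorname{res}(x)=\omega\|x\|$.*

(a) *If each $\Phi^t$ is a positive multiple of the identity, however chosen, then $\|x_t\|$ never decreases.*

(b) *If the $\Phi^t$ are symmetric positive definite matrices, and they and the $l_t$ are fixed in advance, then the starting points from which $x_t\to0$ all lie on one line.*

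(c) *At the point $(1,0)$, every step generated by a positive diagonal matrix $\Phi^t$ increases both the residual and the distance to $\Omega$.*

(d) *Fix $\gamma>0$ and $0<\varepsilon\le1/4$. Let $l_t=1$, and let each $\Phi^t$ be diagonal with entries in $[(1-\varepsilon)/\gamma,(1+\varepsilon)/\gamma]$, however chosen. For each $t\ge1$ there is an $\omega$ for which*
$$\operatorname{res}(x_t)\ge\tfrac12L\|x_0\|\min\{1,1/(64\varepsilon^2t)\}.$$

**Proof** In (a) and (c), the step is orthogonal to the current point.

In (b), the matrix $(\Phi^t)^{-1}J$ has trace zero and positive determinant, so every iteration matrix has determinant at least one. The starting points from which $x_t\to0$ therefore form a proper subspace.

In (d), $x_{t+1}=x_t-\gamma\omega(I+S_t)Jx_t$, where $\|S_t\|\le2\varepsilon$ and $I+S_t\succeq\frac45I$. Hence
$$\|x_{t+1}\|^2\ge\left(1-4\varepsilon\gamma\omega+\tfrac12\gamma^2\omega^2\right)\|x_t\|^2 .$$
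If $\gamma L\ge8\varepsilon$, take $\omega=L$. Otherwise take $\omega=L\min\{1,1/(64\varepsilon^2t)\}$. Each factor is then at least $1-1/(2t)$, so $\|x_t\|^2\ge\|x_0\|^2/2$. □

A diagonal CA algorithm must therefore use unequal step lengths, choose them by feedback, and be nonmonotone in the residual. Its constants must also deteriorate as the band shrinks.

## 3 The nonmonotone CA algorithm with hysteresis

The following calculation motivates the algorithm and is not used in the proofs. Let $u\equiv0$ and $\dot x_i=-\gamma_iF_i(x)$. Monotonicity gives $\sum_i\gamma_i\frac{d}{dt}F_i^2\le0$. Suppose that $\gamma_i=1+\varepsilon$ while $F_i^2$ increases and $\gamma_i=1-\varepsilon$ while it decreases. Then
$$\frac{d}{dt}\|F\|^2\le-\varepsilon\sum_i\Big|\frac{d}{dt}F_i^2\Big| .$$
So the vector $F$ cannot turn without shrinking. While it does not turn, $x$ moves almost along a line, and monotonicity limits such a move to a multiple of the distance to $\Omega$.

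An explicit iteration needs a more careful rule. For $a\ge0$, let $\operatorname{clip}(y;a)$ be the projection of $y\in\Re$ onto $[-a,a]$. Table 3.1 gives the algorithm.

**Table 3.1: The CA algorithm with hysteresis**

---

**0** (*Initialization*): Choose $x_0\in\operatorname{dom}u$ and $\varepsilon,\beta,\gamma>0$. Set $t=0$ and $\sigma_0=w_0=d_{-1}=p_{-1}=q_{-1}=0\in\Re^n$.

**1** (*Subproblem*): Solve [GE$_{\Phi^t}$] with $\Phi^t=\gamma^{-1}\operatorname{diag}(1-\sigma_{t,i})$.

**2** (*Unit step*): Set $x_{t+1}=y_t$ and $d_t=x_{t+1}-x_t$.

**3** (*Local update*): In each coordinate separately, with the coordinate index omitted, set
$$\begin{aligned}
p_t&=\operatorname{clip}\big(p_{t-1}+d_t-d_{t-1};\ |d_t|/9\big),\\
q_t&=\operatorname{clip}\big((1-\beta)q_{t-1}+d_t-d_{t-1};\ |d_t|/4\big),\\
w_{t+1}&=w_t+(1+\sigma_t)d_t,\\
r_t&=d_t\ \text{ if } d_tw_{t+1}<0,\qquad r_t=0\ \text{ otherwise},\\
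\sigma_{t+1}&=\varepsilon\Big(\frac{p_t+q_t+r_t}{d_t}-\frac12\Big)\ \text{ if } d_t\ne0,\qquad \sigma_{t+1}=0\ \text{ otherwise}.
\end{aligned}$$

**4** (*Repeat*): Increase $t$ by one and return to Step 1.

---

Since $\frac12+\frac19+\frac14<1$, we always have $|\sigma_{t,i}|\le\varepsilon$. Each iteration uses one evaluation of $F$ and one subproblem.

The three terms have different roles. The variable $p$ is a *stop operator* from the theory of hysteresis [KrP89], here with a moving threshold. It responds to large relative changes of $d$, however slowly they occur. The variable $q$ is a smoothed and clipped analogue of the correction in [Pop80, MaT20], and damps oscillations too small for $p$ to dissipate. The pair $r,w$ prevents the accumulated perturbations from carrying the iterates away from $\Omega$.

**Assumption 3.1** (Conditions on the parameters). With $c\in(0,1/16]$ the absolute constant fixed in the proof of Lemma 4.5,
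$$\varepsilon\le c,\qquad \beta\le c\varepsilon,\qquad \gamma L\le c\beta\varepsilon .$$

## 4 Convergence results

Assumptions 2.1 and 3.1 hold throughout this section. Replacing $(F,u,\gamma)$ by $(\gamma F,\gamma u,1)$ leaves the iterates unchanged and multiplies the residual by $\gamma$. In the lemmas we therefore take $\gamma=1$, and denote the resulting Lipschitz modulus by $\theta\le c\beta\varepsilon$.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and use $O(\cdot)$ in the same sense. These constants do not depend on $c$. For any sequence, $\Delta y_t=y_t-y_{t-1}$. Products with $\sigma_t$ are taken coordinatewise.

The subproblem provides $\xi_{t+1}\in\partial u(x_{t+1})$ such that
$$b_t:=(1-\sigma_t)d_t=-F(x_t)-\xi_{t+1}. \tag{4.1}$$
Define
$$g_t=F(x_{t+1})-F(x_t),\quad Q_t=\langle g_t,d_t\rangle\qquad(t\ge0),$$
$$\eta_t=\xi_{t+1}-\xi_t,\quad P_t=\langle\eta_t,d_t\rangle\qquad(t\ge1).$$
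Monotonicity gives $P_t,Q_t\ge0$. For $t\ge1$ we have $\Delta b_t=-g_{t-1}-\eta_t$, and therefore
$$\langle\Delta b_t,d_t\rangle+P_t+Q_{t-1}=-\langle g_{t-1},\Delta d_t\rangle. \tag{4.2}$$
For $t\ge1$, the function $D_t(y)=u(y)-u(x_t)-\langle\xi_t,y-x_t\rangle$ is convex and nonnegative. Moreover,
$$D_{t+1}(x_t)\le D_{t+1}(x_t)+D_t(x_{t+1})=P_t. \tag{4.3}$$

**Lemma 4.1.**

(a) *$\|d_0\|\le\min\{3R,\operatorname{res}(x_0)\}$, and $\|d_t\|\le2\|d_{t-1}\|$ for $t\ge1$.*

(b) *The vector $a_{t+1}=g_t-b_t$ belongs to $F(x_{t+1})+\partial u(x_{t+1})$ and satisfies $\|a_{t+1}+d_t\|\le\|d_t\|/8$. In particular, $\operatorname{res}(x_{t+1})\le2\|d_t\|$.*

**Proof** We have $x_1=\operatorname{prox}_u(x_0-F(x_0))$. Compare this with $x^*=\operatorname{prox}_u(x^*-F(x^*))$ for $x^*\in\Omega$, and with $x_0=\operatorname{prox}_u(x_0+\xi)$ for $\xi\in\partial u(x_0)$. Nonexpansiveness gives the two bounds on $d_0$.

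By (4.2), $\langle\Delta b_t,d_t\rangle\le-\langle g_{t-1},d_t\rangle$. Hence $(1-\varepsilon)\|d_t\|\le(1+\varepsilon+\theta)\|d_{t-1}\|$, which completes (a). Part (b) follows from (4.1) and $\varepsilon+\theta\le1/8$. □

The next lemma concerns Step 3 alone. Put
$$m_t=d_t-p_t,\qquad \lambda_{t,i}=\big|\,m_{t,i}|m_{t,i}|-m_{t-1,i}|m_{t-1,i}|\,\big|,\qquad \Lambda_t=\sum_i\lambda_{t,i}.$$

**Lemma 4.2.** *The following hold in each coordinate, for $t\ge1$.*

(a) $p_t\Delta d_t=p_t\Delta p_t+\frac19|d_t||\Delta m_t|$.

(b) $q_t\Delta d_t\ge(1-\beta)q_t\Delta q_t+\beta q_t^2$.

(c) $r_t\Delta d_t\ge r_t\Delta r_t$.

(d) $\lambda_t\le3|d_t||\Delta m_t|+2(\Delta d_t)^2+2(\Delta p_t)^2$.

(e) *For $0\le j<t$,*
$$|d_t-d_j|\le\tfrac14\min\{|d_t|,|d_j|\}+2\Big(\sum_{l=j+1}^t\lambda_l\Big)^{1/2}.$$

**Proof** If $y'=\operatorname{clip}(y;a)$, then $y'(y-y')=a|y-y'|$. For $p_t$, the difference $y-y'$ equals $\Delta m_t$, which gives (a). For $q_t$, the inequality $y'(y-y')\ge0$ is (b).

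Part (c) is an equality unless $r_t=d_t\neq0$ and $r_{t-1}=0\neq d_{t-1}$. In that case $d_{t-1}w_t\ge0$ and $d_tw_t\le d_tw_{t+1}<0$. Hence $d_td_{t-1}\le0$, which gives (c).

For (d), note that $\lambda_t\le2|m_t||\Delta m_t|+(\Delta m_t)^2$ and $|m_t|\le\frac{10}9|d_t|$.

For (e), the bounds on $p_t$ and $p_j$ give $|d_t-d_j|\le|m_t-m_j|+(|d_t|+|d_j|)/9$. Since $|d_t|+|d_j|\le2\min\{|d_t|,|d_j|\}+|d_t-d_j|$, it follows that
$$|d_t-d_j|\le\tfrac14\min\{|d_t|,|d_j|\}+\tfrac98|m_t-m_j|.$$
Finally, $(a-b)^2\le2\big|a|a|-b|b|\big|$ for all real $a,b$, so $(m_t-m_j)^2\le2\sum_{l=j+1}^t\lambda_l$. □

The right-hand side of (4.2) is the error due to the explicit step. The next two lemmas serve to control it. The first says that a monotone Lipschitz mapping is nearly affine along a nearly straight path, unless monotonicity holds with some slack.

**Lemma 4.3.** *For $t\ge1$,*
$$\|\Delta g_t\|^2\le16\theta(Q_t+Q_{t-1})+4\theta^2\|\Delta d_t\|^2 .$$

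**Proof** Let $e=\Delta g_t/(4\theta)$ and $f=F(x_t+e)-F(x_t)$, so that $\|f\|\le\|\Delta g_t\|/4$. Apply monotonicity between $x_t+e$ and each of $x_{t+1}$ and $x_{t-1}$, and add:
$$\begin{aligned}
0&\le\langle f-g_t,e-d_t\rangle+\langle f+g_{t-1},e+d_{t-1}\rangle\\
&=\langle2f-\Delta g_t,e\rangle-\langle f,\Delta d_t\rangle+Q_t+Q_{t-1}.
\end{aligned}$$
Thus
$$\frac{\|\Delta g_t\|^2}{8\theta}\le Q_t+Q_{t-1}+\tfrac14\|\Delta g_t\|\|\Delta d_t\|.$$
The last term is at most $\|\Delta g_t\|^2/(16\theta)+\theta\|\Delta d_t\|^2/4$. □

**Lemma 4.4.** *Let $1\le s<T$. Define $h_s=d_s$ and $h_t=(1-\beta)h_{t-1}+\Delta d_t$ for $t>s$. Then*

(a) $\displaystyle\sum_{t=s}^T\|h_t\|^2\le2\sum_{t=s}^T\|q_t\|^2+\frac{18}\beta\Big(\|d_s\|^2+\sum_{t=s+1}^T\Lambda_t\Big)$,

(b) $\displaystyle\sum_{t=s+1}^T\langle\eta_t,h_t\rangle\le2\sum_{t=s}^TP_t$.

**Proof** (a) Fix a coordinate and put
$$Y_t=(1-\beta)^{t-s}d_s^2+\sum_{l=s+1}^t(1-\beta)^{t-l}\lambda_l .$$
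For $t>s$, let $\pi_s,\dots,\pi_{t-1}$ be the probability vector with $\sum_{j<l}\pi_j=(1-\beta)^{t-l}$ for $s<l\le t$. Then
$$h_t=(1-\beta)^{t-s}d_s+\sum_j\pi_j(d_t-d_j).$$
Lemma 4.2.e and Jensen's inequality yield
$$|h_t|\le\tfrac14|d_t|+3\sqrt{Y_t}. \tag{4.4}$$

We show by induction that $|h_t-q_t|\le3\sqrt{Y_t}$. This is clear for $t=s$. For $t>s$,
$$q_t=\operatorname{clip}\big(h_t-(1-\beta)(h_{t-1}-q_{t-1});\ |d_t|/4\big).$$
On the real line, $|h-\operatorname{clip}(y;a)|\le\max\{|h-y|,\,|h|-a\}$. The induction step thus follows from (4.4) and $Y_t\ge(1-\beta)Y_{t-1}$. Consequently $h_t^2\le2q_t^2+18Y_t$. Summing over $t$ and over the coordinates gives (a).

(b) Let $\bar x_s=x_s$ and $\bar x_{t+1}=(1-\beta)\bar x_t+\beta x_t$. These points lie in $\operatorname{dom}u$, and induction shows that $h_t=d_t-\beta(x_t-\bar x_t)$. By the definition of $D_t$,
$$\langle\eta_t,x_t-\bar x_t\rangle=D_{t+1}(\bar x_t)-D_t(\bar x_t)-D_{t+1}(x_t).$$
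Convexity and nonnegativity give $D_{t+1}(\bar x_{t+1})\le D_{t+1}(\bar x_t)+\beta D_{t+1}(x_t)$. Using (4.3), we obtain
$$\langle\eta_t,x_t-\bar x_t\rangle\ge D_{t+1}(\bar x_{t+1})-D_t(\bar x_t)-2P_t .$$
Since $D_s(\bar x_s)=0$, summation gives $\sum_{t=s}^T\langle\eta_t,h_t\rangle\le(1+2\beta)\sum_{t=s}^TP_t$. The first term on the left is $P_s\ge0$, and (b) follows. □

We now prove the central estimate: the length of one step bounds all later turning.

**Lemma 4.5.** *If the absolute constant $c$ is small enough, then for every $s\ge1$,*
$$\sup_{t\ge s}\|d_t\|^2+\sum_{t\ge s}\big(\|\Delta d_t\|^2+\varepsilon\Lambda_t+P_t\big)\lesssim\|d_{s-1}\|^2 .$$

**Proof** Fix $T>s$. Let $E=\|d_{s-1}\|^2$ and
$$\begin{aligned}
\Gamma={}&E+\|d_T\|^2+\sum_{t=s}^T\big(\|\Delta d_t\|^2+P_t+Q_{t-1}\big)\\
&+\varepsilon\sum_{t=s}^T\big(\|\Delta p_t\|^2+\|\Delta q_t\|^2+\|\Delta r_t\|^2+\beta\|q_t\|^2+\Lambda_t\big).
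\end{aligned}$$
It suffices to show that $\Gamma\lesssim E$. The vectors $p_t,q_t,r_t$ are bounded coordinatewise by $|d_t|$. By Lemma 4.1.a and (4.2), all terms with $t=s$ are therefore $O(E)$.

We sum (4.2) over $t=s+1,\dots,T$. Sums without limits below have this range.

*The left-hand side.* Put $v_t=\sigma_td_t$ and
$$\hat v_t=\sigma_{t+1}d_t=\varepsilon\big(p_t+q_t+r_t-\tfrac12d_t\big).$$
Then $v_t=\hat v_{t-1}+\sigma_t\Delta d_t$ and $\sum_{t=s}^T\|\Delta\hat v_t\|^2\lesssim\varepsilon\Gamma$. We have
$$v_{t-1}-\hat v_t=\sigma_{t-1}\Delta d_{t-1}-\Delta\hat v_{t-1}-\Delta\hat v_t,$$
$$\Delta b_t=\Delta d_t-\Delta\hat v_{t-1}-\sigma_t\Delta d_t+\sigma_{t-1}\Delta d_{t-1}.$$
It follows that
$$\sum\|v_{t-1}-\hat v_t\|^2\lesssim\varepsilon\Gamma,\qquad\sum\|\Delta b_t\|^2\lesssim\Gamma. \tag{4.5}$$

For any sequence, $2\langle y_t,\Delta y_t\rangle=\|y_t\|^2-\|y_{t-1}\|^2+\|\Delta y_t\|^2$. Since $b_t=d_t-v_t$, this identity and summation by parts give
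$$\sum\langle\Delta b_t,d_t\rangle\ge\big(\tfrac12-\varepsilon\big)\|d_T\|^2+\tfrac12\sum\|\Delta d_t\|^2+\sum\langle v_{t-1},\Delta d_t\rangle-O(E).$$
By (4.5), replacing $v_{t-1}$ by $\hat v_t$ changes the last sum by $O(\sqrt\varepsilon\,\Gamma)$. By Lemma 4.2.a–c and the same identity,
$$\begin{aligned}
\sum\langle\hat v_t,\Delta d_t\rangle\ge{}&\varepsilon\sum\Big(\tfrac12\|\Delta p_t\|^2+\tfrac14\|\Delta q_t\|^2+\tfrac12\|\Delta r_t\|^2+\beta\|q_t\|^2+\tfrac19\sum_i|d_{t,i}||\Delta m_{t,i}|\Big)\\
&-\tfrac\varepsilon4\Big(\|d_T\|^2+\sum\|\Delta d_t\|^2\Big)-O(E).
\end{aligned}$$
Combining these estimates with Lemma 4.2.d, we obtain
$$\sum\big(\langle\Delta b_t,d_t\rangle+P_t+Q_{t-1}\big)\ge\tfrac1{40}\Gamma-O(E)-O(\sqrt\varepsilon\,\Gamma). \tag{4.6}$$

*The right-hand side.* Let $h_t$ be as in Lemma 4.4, so that $\Delta d_t=\beta h_t+(1-\beta)\Delta h_t$. In the first part substitute $-g_{t-1}=\Delta b_t+\eta_t$, and sum the second by parts:
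$$\begin{aligned}
-\sum\langle g_{t-1},\Delta d_t\rangle={}&\beta\sum\langle\Delta b_t,h_t\rangle+\beta\sum\langle\eta_t,h_t\rangle\\
&+(1-\beta)\Big(\langle g_s,h_s\rangle-\langle g_{T-1},h_T\rangle+\sum_{t=s+1}^{T-1}\langle\Delta g_t,h_t\rangle\Big).
\end{aligned}$$
Lemma 4.4.a gives $\sum_{t=s}^T\|h_t\|^2\lesssim\Gamma/(\beta\varepsilon)$. Lemma 4.3 and $\|g_t\|\le\theta\|d_t\|$ give
$$\|g_s\|^2+\|g_{T-1}\|^2+\sum_{t=s+1}^{T-1}\|\Delta g_t\|^2\lesssim\theta\Gamma .$$
By (4.5), Lemma 4.4.b and the Cauchy–Schwarz inequality,
$$-\sum\langle g_{t-1},\Delta d_t\rangle\lesssim\Big(\sqrt{\beta/\varepsilon}+\beta+\sqrt{\theta/(\beta\varepsilon)}\Big)\Gamma\lesssim\sqrt c\,\Gamma. \tag{4.7}$$

Now (4.2), (4.6) and (4.7) imply $\Gamma\le C_1(E+\sqrt c\,\Gamma)$ for an absolute constant $C_1$. Choosing $c=\min\{1/16,\,1/(4C_1^2)\}$ gives $\Gamma\le2C_1E$. □

**Lemma 4.6.** *For $0\le s\le T$,*
$$(T-s+1)\|d_T\|\lesssim\frac1\varepsilon\max_{s\le t\le T}\operatorname{dist}(x_t,\Omega).$$

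**Proof** We may assume that $d_T\ne0$. By Lemma 4.1.a, all earlier steps are then nonzero.

We first bound the length of a nearly straight run. Suppose that $d_j\ne0$ and $\|d_t-d_j\|\le\|d_j\|/3$ for $j\le t<j+N$. Then $x_{j+N}-x_j=N(d_j+e)$ with $\|e\|\le\|d_j\|/3$. By Lemma 4.1.b, $-a_{j+N}=d_j+e'$ with $\|e'\|\le\|d_j\|/2$. Moreover,
$$2\langle d_j+e,d_j+e'\rangle=\|d_j+e+e'\|^2+\|d_j\|^2-\|e\|^2-\|e'\|^2\ge\tfrac12\|d_j\|^2 .$$
For $x^*\in\Omega$, monotonicity gives $\langle a_{j+N},x_{j+N}-x^*\rangle\ge0$. Hence $\frac N4\|d_j\|^2\le\frac32\|d_j\|\|x_j-x^*\|$, and so
$$N\|d_j\|\le6\operatorname{dist}(x_j,\Omega). \tag{4.8}$$

Set $s_0=s$. While $s_j\le T$, put $\delta_j=\|d_{s_j}\|$ and let $s_{j+1}$ be the first $t>s_j$ with $\|d_t-d_{s_j}\|>\delta_j/3$. This index exists by (4.8). Let $k$ be the last index with $s_k\le T$.

Lemma 4.2.e and the triangle inequality give
$$\tfrac13\delta_j\le\tfrac14\delta_j+2\Big(\sum_{s_j<t\le s_{j+1}}\Lambda_t\Big)^{1/2}.$$
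Lemma 4.5 therefore implies $\varepsilon\sum_{l=j}^k\delta_l^2\lesssim\delta_j^2$. It also implies $\delta_{l'}\lesssim\delta_l$ for $l\le l'\le k$. Thus $\varepsilon K\delta_{j+K}^2\lesssim\delta_j^2$ whenever $j+K\le k$.

It follows that there is an integer $K\lesssim1/\varepsilon$ such that $\delta_{j+K}\le\delta_j/2$ whenever $j+K\le k$. Consequently,
$$\|d_T\|\lesssim2^{-\lfloor(k-j)/K\rfloor}\delta_j,\qquad 0\le j\le k.$$
Let $\rho$ be the maximum in the statement of the lemma. By (4.8),
$$T-s+1\le\sum_{j=0}^k(s_{j+1}-s_j)\le6\rho\sum_{j=0}^k\frac1{\delta_j}\lesssim\frac{K\rho}{\|d_T\|}.\qquad\square$$

We state the main result in the original scaling.

**Theorem 4.1** (Convergence of the CA algorithm with hysteresis). *There is an absolute constant $C$ with the following property. Let Assumptions 2.1 and 3.1 hold, let $\{x_t\}$ be generated by the algorithm of Table 3.1, and put $R=\operatorname{dist}(x_0,\Omega)$.*

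(a) *For all $t\ge1$,*
$$\operatorname{res}(x_t)\le\frac{CR}{\varepsilon^2\gamma\,t}.$$

(b) *The sequence $\{x_t\}$ converges to a point of $\Omega$, and $t\operatorname{res}(x_t)\to0$.*

(c) *Suppose that $\operatorname{dist}(x_t,\Omega)\le\tau\operatorname{res}(x_t)$ for some $\tau>0$ and all $t\ge1$. Then, with $N=\lceil C\tau/(\varepsilon\gamma)\rceil$,*
$$\operatorname{res}(x_t)\le C\,2^{-t/N}\min\{\operatorname{res}(x_0),R/\gamma\},\qquad t\ge1.$$

*For $\beta=c\varepsilon$ and $\gamma=c^2\varepsilon^2/L$, the bound in* (a) *is $O(\varepsilon^{-4}LR/t)$, and $N=O(1+\varepsilon^{-3}L\tau)$.*

**Proof** We again take $\gamma=1$. If $R=0$, all steps vanish, so assume that $R>0$. In view of Lemma 4.6, the main task is to bound the distance to $\Omega$.

Let $z_t=2x_t-w_t$, so that $z_{t+1}=z_t+b_t$. For $x^*\in\Omega$ define
$$V_t(x^*)=\|z_t-2x^*\|^2+\|w_t\|^2\ \ge\ 2\|x_t-x^*\|^2 .$$
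Expanding the squares gives
$$V_{t+1}-V_t=4\langle b_t,x_t-x^*\rangle+4\langle\sigma_td_t,w_t\rangle+2\|d_t\|^2+2\|\sigma_td_t\|^2 .$$

Let $t\ge1$. Monotonicity and $-F(x^*)\in\partial u(x^*)$ give $\langle F(x_t),x_t-x^*\rangle\ge u(x^*)-u(x_t)$. By (4.1) and (4.3),
$$\langle b_t,x_t-x^*\rangle\le D_{t+1}(x_t)-D_{t+1}(x^*)\le P_t .$$

Next consider one coordinate. If $d_td_{t-1}>0$, then Step 3 gives $\sigma_td_tw_t\le0$ and
$$|\sigma_t|\ge\varepsilon\big(\tfrac12-\tfrac19-\tfrac14\big)\ge\tfrac\varepsilon8 .$$
If $d_td_{t-1}\le0$, then $|d_t|\le|\Delta d_t|$. In both cases,
$$\sigma_td_tw_t\le-\tfrac\varepsilon8|d_tw_t|+2\varepsilon|\Delta d_t||w_t| .$$
We conclude that, for $t\ge1$,
$$V_{t+1}+\frac\varepsilon2\sum_i|d_{t,i}w_{t,i}|\le V_t+4P_t+3\|d_t\|^2+8\varepsilon\|\Delta d_t\|\|w_t\|. \tag{4.9}$$

(a) Let $x^*$ be the solution nearest to $x_0$. Then $V_0=4R^2$ and $V_1\lesssim R^2$. Fix $T\ge1$ and let $\rho=\max_{t\le T}\sqrt{V_t}\ge2R$. Lemmas 4.1, 4.5 and 4.6 give
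$$\|d_t\|\lesssim\min\Big\{R,\frac{\rho}{\varepsilon(t+1)}\Big\},\qquad t\le T. \tag{4.10}$$
Hence $\sum_{t\le T}\|d_t\|^2\lesssim R\rho/\varepsilon$. Lemma 4.5 also gives $\sum_tP_t\lesssim R^2$ and, for $2^k\le T$,
$$\sum_{2^k\le t<2^{k+1}}\|\Delta d_t\|\lesssim2^{k/2}\|d_{2^k-1}\|\lesssim\min\{2^{k/2}R,\ 2^{-k/2}\rho/\varepsilon\}.$$
Summing over $k$ shows that $\sum_{1\le t\le T}\|\Delta d_t\|\lesssim\sqrt{R\rho/\varepsilon}$. Summation of (4.9) now yields
$$\rho^2\lesssim R^2+R\rho/\varepsilon+\sqrt{\varepsilon R}\,\rho^{3/2}.$$
Therefore $\rho\lesssim R/\varepsilon$, uniformly in $T$. Part (a) follows from (4.10) and Lemma 4.1.b.

(b) By the preceding estimates, $\{x_t\}$ and $\{w_t\}$ are bounded, and the last three terms of (4.9) are summable. Thus $V_t(x^*)$ converges for every $x^*\in\Omega$, and $\sum_t|d_{t,i}w_{t,i}|<\infty$ for each $i$. Since
$$|w_{t+1,i}^2-w_{t,i}^2|\le4|d_{t,i}w_{t,i}|+4d_{t,i}^2,$$
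each $|w_{t,i}|$ converges. The increments of $w_t$ tend to zero, so $w_t$ itself converges.

By (a) and the closedness of the graph of $F+\partial u$, every accumulation point of $\{x_t\}$ lies in $\Omega$. Let $x'$ and $x''$ be two such points. Then $V_t(x')-V_t(x'')$ converges, and hence so do $\langle z_t,x'-x''\rangle$ and $\langle x_t,x'-x''\rangle$. Passing to the two subsequences gives $x'=x''$.

Finally, Lemma 4.6 with $s=\lfloor T/2\rfloor$ shows that $T\|d_T\|\to0$.

(c) For $t>j$, the error bound and Lemmas 4.1.b and 4.5 give $\operatorname{dist}(x_t,\Omega)\lesssim\tau\|d_j\|$. Lemma 4.6 with $s=j+1$ and $T=j+N$ then gives
$$N\|d_{j+N}\|\lesssim(\tau/\varepsilon)\|d_j\|.$$
For $C$ large enough, this implies $\|d_{j+N}\|\le\|d_j\|/2$ for all $j\ge0$. Lemmas 4.1 and 4.5 complete the proof. □

## 5 A specialization to Cartesian product sets

Split the variables into blocks $x=(x^1,\dots,x^m)$, and let $u(x)=\sum_ku_k(x^k)$. This includes the indicator function of a Cartesian product of closed convex sets. Step 1 then separates into the problems
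$$\min_{y^k}\ u_k(y^k)+\langle F_k(x_t),y^k\rangle+\frac1{2\gamma}\sum_{i\in\text{block }k}(1-\sigma_{t,i})(y_i-x_{t,i})^2 ,$$
where $F_k$ is the $k$th block of $F$. Processor $k$ needs only $F_k(x_t)$ and its own stored variables. No norm, inner product or merit value is computed across blocks, so the serial operations discussed in [Pat96, Section 6] disappear.

Now suppose that block $k$ is a player with cost $f_k(x^k,x^{-k})+u_k(x^k)$, and that $F_k=\nabla_{x^k}f_k$. Monotonicity of $F$ makes each $f_k$ convex in $x^k$, so $\Omega$ is the set of Nash equilibria. For a two-player zero-sum game, the algorithm is simultaneous proximal gradient descent–ascent with positive coordinatewise step lengths.

**Corollary 5.1** (Monotone games). *Let Assumptions 2.1 and 3.1 hold for such a game.*

(a) *Each move of a player is at least as good as staying put, against the current choices of the others.*

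(b) *The play converges to a Nash equilibrium. If $\operatorname{dom}u$ has finite diameter $B$, then the sum over the players of the largest gains from unilateral deviations at $x_t$ is at most $CBR/(\varepsilon^2\gamma t)$.*

(c) *If $F$ is affine and each $u_k$ is polyhedral, then the residual converges to zero at a linear rate.*

**Proof** For (a), compare the values of the subproblem at $x^k_{t+1}$ and $x^k_t$. Then apply the descent lemma to $f_k(\cdot,x_t^{-k})$, using $(1-\varepsilon)/\gamma\ge L$.

For (b), convexity bounds the total gain from deviations $y^1,\dots,y^m$ by $\langle F(x_t)+\xi,x_t-y\rangle$, for any $\xi\in\partial u(x_t)$. The total is therefore at most $B\operatorname{res}(x_t)$, and Theorem 4.1 applies.

For (c), the inverse of $F+\partial u$ is a polyhedral multifunction, and hence is locally upper Lipschitz continuous at $0$ [Rob81]. That is, $\operatorname{dist}(x,\Omega)\le\tau\operatorname{res}(x)$ for some $\tau$ whenever $\operatorname{res}(x)$ is small enough. The iterates are bounded, so this holds at all of them after enlarging $\tau$. Theorem 4.1.c then applies. □

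Part (c) includes matrix games and the saddle point formulation of solvable linear programs.

## 6 Extensions and further research

The results concern orders of convergence. The constant $c$ is determined by the proof, but we have not evaluated or optimized it, and we make no claim about practical performance. The dependence on the width of the band is also not settled: Proposition 2.1.d forces a factor $\varepsilon^{-2}$, while Theorem 4.1.a has $\varepsilon^{-4}$.

The algorithm evaluates $F$ only on $\operatorname{dom}u$, but the proof of Lemma 4.3 uses a point that may lie outside this set. We do not know whether monotonicity and Lipschitz continuity on $\operatorname{dom}u$ alone suffice.

The algorithm also needs an upper bound on $L$. Occasional control points, as in [GLL91, Pat96], are a natural way to adjust $\gamma$, at the price of some synchronization. Whether purely local rules can adapt to $L$, or tolerate delayed information, while keeping the optimal rates remains open.
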